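# Clique Family Inequalities by Dealing Cards

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oriolo proved that the clique family inequalities, a generalization of Edmonds' odd set inequalities, are valid for the stable set polytope of every graph. The earlier proofs known to us add up clique inequalities and then strengthen the sum, by a disjunction, by mixed-integer rounding, or by repeated Chvátal-Gomory rounding.

We prove the theorem by a single count. The cliques are dealt into piles, like cards, and the inequality is obtained by counting the cliques in the shortest piles. The proof has no case distinction, induction or auxiliary lemma, and it gives a meaning to each coefficient. The same count yields the known strengthening of these inequalities by mixed-integer rounding.

**Keywords:** *polyhedral combinatorics, stable set polytope, clique family inequalities, double counting.*

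**Premise.** This note concerns the main theorem of Oriolo's paper [11], its Theorem 4.1, which states that clique family inequalities are valid. Our contribution is the proof, and none of the inequalities below is claimed to be new. Ben Rebea's Conjecture, which was posed in [11] and settled in [6], is a different statement and is not reproved here.

## 1 Introduction

A stable set has at most one vertex in each clique. For imperfect graphs, these constraints and non-negativity do not describe the stable set polytope, and it is natural to look at several cliques together. The classical example is due to Edmonds [5]: in a line graph, his odd set inequalities involve the vertices that are covered twice by an odd number of cliques. In 1981 Giles and Trotter [7] showed that a modest step beyond line graphs already produces facets with two different non-zero coefficients.

In 2003 Oriolo [11] brought both examples into one class, the *clique family inequalities*. He proved their validity for all graphs, and conjectured that, together with the clique and non-negativity inequalities, they describe the stable set polytope of a quasi-line graph. The conjecture was proved by Eisenbrand, Oriolo, Stauffer and Ventura [6], building on work of Chudnovsky and Seymour [3].

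Validity does not in general follow from one Chvátal-Gomory rounding of the clique inequalities [11], and other derivations have been found. In 2007 Pêcher and Wagler [12] obtained the inequalities by several rounds of that procedure. The inequalities can also be derived as split cuts in the sense of [4], which is the point of view of [6]. In 2021 Letchford and Ventura [8] strengthened them by a short mixed-integer rounding argument. The last two approaches are the simplest earlier ones that we know.

All these arguments operate on the sum of the clique inequalities. We work with the cliques themselves. Given a stable set, we select a subfamily whose size is the right-hand side of the inequality, written with integer coefficients. Each vertex of the stable set lies in at least as many selected cliques as its coefficient, and the inequality follows. The selection uses a cyclic distribution, an old device familiar from McNaughton's wrap-around rule in scheduling [9]. We are not aware of an earlier use of it for clique family inequalities.

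After fixing the notation, we recall in Section 2 the shortest earlier argument, for comparison only. Section 3 contains the new proof and some further uses of it. Section 4 raises a question.

### 1.1 Notations and definitions

Graphs are finite, undirected and without loops. For a graph $G(V,E)$, the polytope $STAB(G)$ is the convex hull of the incidence vectors of its stable sets. Thus a linear inequality is *valid* for $STAB(G)$ as soon as these vectors satisfy it.

Let $\mathcal F$ be a family of $n$ cliques of $G$, which need not be maximal or distinct, and let $p$ be a positive integer. We write

$$n=pq+r,\qquad q=\left\lfloor \frac np\right\rfloor,\qquad 0\le r<p .$$

For $v\in V$, let $d(v)$ be the number of members of $\mathcal F$ containing $v$, and put

$$I=\{v\in V: d(v)\ge p\},\qquad O=\{v\in V: d(v)=p-1\}.$$

The *clique family inequality* of the pair $(\mathcal F,p)$ is

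$$(p-r)\sum_{v\in I}x_v+(p-r-1)\sum_{v\in O}x_v\ \le\ (p-r)\,q. \tag{1}$$

Divided by $p-r$, this is exactly inequality (3) of [11]. The assumptions $n\ge 3$ and $p\le n$ made there will not be needed.

## 2 From rounding to counting

Let $S$ be a stable set, $a=|S\cap I|$ and $b=|S\cap O|$. In its shortest form, the split cut argument has three steps.

(i) Adding the clique inequalities gives $pa+(p-1)b\le pq+r$.

(ii) If $a+b\le q$, then (1) holds for $S$, since no coefficient exceeds $p-r$.

(iii) Otherwise $a+b\ge q+1$, by integrality. Multiplying this by $r$, subtracting it from the inequality in (i) and simplifying gives (1).

The proof in [11] has the same two cases, with an intermediate claim and a longer computation in the second. A proof by mixed-integer rounding replaces (ii) and (iii) by a general lemma [10], whose standard proof makes the same kind of disjunction. The proof in [12] replaces them by a sequence of roundings.

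Steps (i)-(iii) already take little space, so what remains to be simplified is their logic. They require an auxiliary inequality, a disjunction and a suitable multiplier, and the coefficients of (1) emerge from a cancellation. The proof below needs none of these. It treats every stable set in the same way, and both sides of (1) are read off directly.

## 3 Clique-family inequalities

**Theorem 3.1** [11] *For every graph $G$, every family $\mathcal F$ of $n$ cliques of $G$ and every positive integer $p$, inequality (1) is valid for $STAB(G)$.*

**Proof.** Let $S$ be a stable set. No clique contains two vertices of $S$, so we can order $\mathcal F$ in such a way that, for each $v\in S$, the cliques containing $v$ are consecutive. Deal the cliques in this order, like cards, onto piles $1,2,\dots,p,1,2,\dots$ Then a vertex of $S\cap I$ appears in every pile, and a vertex of $S\cap O$ appears in all piles but one. The last $p-r$ piles have $q$ cliques each, and counting the appearances of vertices of $S$ in these cliques gives

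$$(p-r)\,|S\cap I|+(p-r-1)\,|S\cap O|\ \le\ (p-r)\,q. \qquad\square$$

$$
\begin{array}{c|cc|ccc}
\text{pile} & 1&2&3&4&5\\ \hline
\text{round }1 & u&u&\mathbf u&\mathbf u&\mathbf u\\
\text{round }2 & v&v&\mathbf v&\mathbf v&\mathbf w\\
\text{round }3 & w&w&\mathbf w&\mathbf z&\mathbf z\\
\text{round }4 & z&z& & &
\end{array}
$$

*Figure 1: A deal with $n=17$ and $p=5$, so that $q=3$ and $r=2$. Each entry is a clique, labelled by the vertex of $S$ that it contains. Here $u\in I$ and $v,w,z\in O$. The last three piles give $3+2+2+2\le 9$.*

Call the last $p-r$ piles *short*. In the notation of [11], the right-hand side $\lfloor n/p\rfloor$ is the size of a short pile. The coefficient $\lambda(n,p)=\frac{p-r-1}{p-r}$ is the fraction of the short piles that a vertex of $S\cap O$ is sure to reach.

The proof used only the vertices in $I\cup O$, and counted each of them at most once per pile. Dropping these restrictions gives a stronger inequality. Write $d(v)=pk_v+t_v$, with integers $k_v\ge 0$ and $0\le t_v<p$.

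**Theorem 3.2** *Under the hypotheses of Theorem 3.1, the following inequality is valid for $STAB(G)$:*

$$\sum_{v\in V}\Big((p-r)\,k_v+\max\{t_v-r,\,0\}\Big)\,x_v\ \le\ (p-r)\,q. \tag{2}$$

**Proof.** Given a stable set $S$, deal as before. A vertex $v\in S$ appears $k_v$ times in every pile, and once more in $t_v$ different piles, of which at most $r$ are not short. So its coefficient in (2) is at most the number of its appearances in the short piles. These piles have $(p-r)q$ cliques in all, each containing at most one vertex of $S$. □

Up to scaling, (2) is the mixed-integer rounding of $\sum_{v}\frac{d(v)}{p}x_v\le\frac np$. The idea of strengthening (1) by such a rounding is due to Letchford and Ventura [8]. The two approaches are related as follows. The number of cliques that go to short piles, among the first $d$ dealt, is the (scaled) rounding function evaluated at $d$. Its well-known superadditivity [10] says that any $d$ consecutive cliques send at least as many to the short piles as the first $d$ do.

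We close the section with three illustrations.

1. Let $G$ be the line graph of a graph $H$, and let $Q$ be a set of vertices of $H$ of odd size. Take for $\mathcal F$ the stars of the vertices of $Q$, and $p=2$. Then $I$ is the set of edges of $H$ with both ends in $Q$. There is one short pile, of size $\frac{|Q|-1}{2}$, and (1) is the odd set inequality of Edmonds [5].

2. The example in [11] that cannot be obtained by a single Chvátal-Gomory rounding has $n=37$ and $p=8$. Dealing 37 cliques onto 8 piles leaves three short piles of four cliques each, and we read off
$$3\sum_{v\in I}x_v+2\sum_{v\in O}x_v\le 12 .$$

3. The other $r$ piles give the covering counterpart of (1), the *row family inequalities* of Argiroffo and Bianchi [1] (see also [2]). Take $n=pq+r$ rows of a $0/1$ matrix, with $0<r<p$, and assume that each column has at most $p+1$ ones in these rows. Let $T$ be the set of columns with exactly $p+1$. Then the incidence vector of any set of columns covering these rows satisfies
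$$r\sum_{j\notin T}x_j+(r+1)\sum_{j\in T}x_j\ \ge\ r(q+1).$$
To see this, assign each of the $n$ rows to a chosen column that covers it. Deal the rows onto $p$ piles, keeping those assigned to the same column consecutive. The first $r$ piles contain $r(q+1)$ rows. A column outside $T$ accounts for at most $r$ of them, and a column in $T$ for at most $r+1$.

## 4 Open questions

The deal explains why clique family inequalities are valid, but it does not explain why they suffice for quasi-line graphs. The proof of that fact in [6] relies on the decomposition theorem of [3]. It would be interesting to know whether the family $\mathcal F$ and the number of piles $p$ can be recovered directly from the stable sets lying on a given facet, without decomposing the graph. One obstacle is that our deal depends on the stable set, whereas a single family must serve the whole facet.
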